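# The cost of an implicit proximal step in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the modified proximal point algorithm of Chang, Wang, Wen and Zhang solves an equation
$$x^+=\alpha u\oplus(1-\alpha)J_r(\beta x\oplus(1-\beta)x^+).$$
We ask how many evaluations of the resolvent, at freely chosen points and step sizes, this requires when $\alpha,\beta\in(0,1)$. One evaluation always suffices if and only if the space is isometric to a closed convex subset of a Hilbert space. In the worst case over all Hadamard spaces, with $x$ and $u$ within distance one of a minimizer, we determine the least possible error after $N$ evaluations up to absolute constants. For $\alpha\le 1/2$ it has order
$$\frac{\alpha\beta}{(\alpha+\beta)^2}\sqrt{\alpha+\beta+\frac1N}\;(1-\alpha)^N(1-\beta)^N .$$
In particular, there is a locally compact Hadamard space in which no method guarantees a better linear rate than the Banach iteration.

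**MSC:** 47J25; 47H09; 53C23; 90C60

**Keywords:** Hadamard space; Resolvent; Implicit iterative rule; Proximal point algorithm; Oracle complexity

## 1 Introduction

Let $(X,d)$ be a Hadamard space and let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Proximal methods look for a minimizer of $f$ by evaluating the resolvents
$$J_\lambda y=\operatorname*{argmin}_{z\in X}\Big(f(z)+\frac1{2\lambda}d^2(z,y)\Big),\qquad\lambda>0 .$$
They go back to Martinet [1] and Rockafellar [2] in Hilbert spaces, and Bačák [3] carried the proximal point algorithm over to Hadamard spaces.

In 2015, Xu, Alghamdi and Shahzad [4] combined viscosity approximation with the implicit midpoint rule for nonexpansive mappings, and Ke and Ma [5] replaced the midpoint by a general convex combination. In 2018, Chang, Wang, Wen and Zhang [6] applied such a rule to a resolvent. For a contraction $\phi$ they considered
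$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)J_r\big(\beta_nx_n\oplus(1-\beta_n)x_{n+1}\big),\tag{1.1}$$
where $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$. They proved strong convergence to a minimizer, when one exists, provided that
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0.\tag{1.2}$$

A step of (1.1) is an equation of the form
$$x^+=\alpha u\oplus(1-\alpha)J_r\big(\beta x\oplus(1-\beta)x^+\big).\tag{1.3}$$
Its solvability is obtained in [6] from a contraction with constant $(1-\alpha)(1-\beta)$. This spends infinitely many resolvents on one step, and it uses only the nonexpansiveness of $J_r$. But $J_r$ belongs to a family $\{J_\lambda\}$ tied together by the resolvent identity. This suggests the following question.

*If all the resolvents $J_\lambda$ are available, is the rule (1.3) really implicit, and what does one step cost?*

We answer it for all $\alpha,\beta\in(0,1)$. Theorem 3.1 determines, up to absolute constants, the least error that can be guaranteed after $N$ evaluations in the worst Hadamard space. A method attaining this order makes about $1/(\alpha+\beta)$ calls with decreasing step sizes and then switches to the Banach iteration. The lower bound allows arbitrary computations in $X$ between calls. Theorem 3.2 shows that the step reduces to a single evaluation exactly in the flat spaces. In Section 4 we show that, if $f$ has a minimizer, $N$ evaluations per step reproduce the whole sequence (1.1) within $O(N^{-1/2})$, uniformly in $\{\alpha_n\}$ and $\{\beta_n\}$.

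We have not found this question in the literature. The closest lower bounds known to us are of two kinds. Woodworth and Srebro [7] treat proximal oracles for sums of several unknown functions in Euclidean space. Hamilton and Moitra [8], Criscitiello and Boumal [9], and more recently Criscitiello [10] and Wu et al. [11], treat first-order oracles in negative curvature. Neither kind covers (1.3), which has one unknown function, gives access to all its resolvents, and costs one call in Euclidean space. From this literature we take the idea of an instance that reveals one level of a hidden structure per call. Our hard spaces branch, and we claim no lower bound of the same order for manifolds.

The first phase of our method is modelled on the splitting algorithm of Bačák [12]; see also Banert [13] for estimates on compositions of resolvents. The additional ingredient is Lemma 2.6, which yields the sharp dependence on $\alpha/\beta$. Other linear identities that force Hadamard manifolds to be flat were studied by Kristály et al. [14].

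## 2 Preliminaries and lemmas

Throughout, $X$ is a Hadamard space and $f$ is proper, convex and lower semicontinuous. For $t\in[0,1]$ we write
$$H_v^ty=tv\oplus(1-t)y$$
for the point of $[y,v]$ at distance $t\,d(y,v)$ from $y$. Note that $H_v^tH_v^\sigma=H_v^\tau$ when $1-\tau=(1-t)(1-\sigma)$. We also recall that the fixed point set of a nonexpansive self-mapping of $X$ is closed and convex.

**Lemma 2.1** ([15, 16]) *For all points of $X$ and all $t\in[0,1]$,*
$$d^2(z,H_v^ty)\le t\,d^2(z,v)+(1-t)d^2(z,y)-t(1-t)d^2(v,y),\tag{2.1}$$
$$d(H_v^ty,H_{v'}^ty')\le t\,d(v,v')+(1-t)d(y,y'),\tag{2.2}$$
$$d^2(z,y)-d^2(w,y)-d^2(w,z)\le d^2(z,z')+d^2(z',y)-d^2(z',w).\tag{2.3}$$

The last inequality is the quadrilateral inequality for $w,z,z',y$.

**Lemma 2.2** ([15, Sect. 2.2]) *Each $J_\lambda$ is nonexpansive and fixes the minimizers of $f$. If $w=J_\lambda y$, then*
$$2\lambda\big(f(w)-f(z)\big)\le d^2(z,y)-d^2(w,y)-d^2(w,z),\qquad z\in X,\tag{2.4}$$
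$$w=J_{\mu\lambda}\big(\mu y\oplus(1-\mu)w\big),\qquad0<\mu\le1.\tag{2.5}$$

**Lemma 2.3** (Reshetnyak; [17, I.5.24 and II.11.1]) *Gluing finitely many Hadamard spaces along isometric copies of a nonempty closed convex set $K$ gives a Hadamard space. Each piece embeds isometrically, and points $z,w$ of different pieces are at distance $\inf_{\zeta\in K}(d(z,\zeta)+d(\zeta,w))$.*

**Lemma 2.4** ([18]) *Suppose that $0\le\delta_{n+1}\le(1-t_n)\delta_n+t_n\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\varepsilon_n\to0$. Then $\delta_n\to0$.*

For $\alpha\in(0,1)$, $\beta\in[0,1]$ and $x,u\in X$, put
$$q=(1-\alpha)(1-\beta),\qquad s=1-q,\qquad a=\frac{\alpha(1-\beta)}s,\qquad b=\frac\beta s,\qquad G=H_x^\beta H_u^\alpha .$$
Then $a+b=1$. The mappings $T=H_u^\alpha J_rH_x^\beta$ and $J_rG$ are $q$-contractions. Their fixed points are denoted by $x^+=x^+(x,u)$ and $w^*=w^*(x,u)$, respectively. Thus $x^+$ solves (1.3), and
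$$x^+=H_u^\alpha w^*,\qquad w^*=J_rH_x^\beta x^+ .$$

**Lemma 2.5** *We have $w^*(v,v)=J_{r/s}v$ for every $v\in X$. Moreover,*
$$d\big(w^*(x,u),w^*(x',u')\big)\le b\,d(x,x')+a\,d(u,u'),$$
$$d\big(x^+(x,u),x^+(x',u')\big)\le\Big(1-\frac\alpha s\Big)d(x,x')+\frac\alpha s\,d(u,u').$$

*Proof* If $x=u=v$, then $G=H_v^s$, and (2.5) shows that $J_{r/s}v$ is fixed by $J_rG$. By (2.2), the left side $D$ of the first inequality satisfies
$$D\le\beta d(x,x')+\alpha(1-\beta)d(u,u')+qD.$$
This proves the first inequality. The second follows from (2.2), since $\alpha+(1-\alpha)a=\alpha/s$. □

The next lemma estimates a step towards $v$ followed by a resolvent. Its feature is that distances may be measured after applying $H_v^t$.

**Lemma 2.6** *Let $t\in[0,1)$, $\sigma\in[0,1]$ and $\tau=t+(1-t)\sigma>0$. Fix $v\in X$ and write $\bar z=H_v^tz$. If $w=J_\lambda H_v^\sigma y$ and $f(z)<\infty$, then*
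$$2\lambda\big(f(w)-f(z)\big)+\tau\big(d^2(w,v)-d^2(z,v)\big)\le(1-\sigma)d^2(\bar z,y)-\frac{d^2(\bar z,\bar w)}{1-t}.$$

*Proof* Put $y'=H_v^\sigma y$, $\mu=t/\tau$, $Z=d(z,v)$, $W=d(w,v)$ and $V=d(y,v)/(1-t)$. We first show that
$$2\lambda\big(f(w)-f(z)\big)\le t\tau Z^2+d^2(\bar z,y')-d^2(\bar z,w)-(1-\mu)d^2(w,y').\tag{2.6}$$
For $t=0$ this is (2.4). For $t>0$, let $y''=\mu y'\oplus(1-\mu)w$, so that $w=J_{\mu\lambda}y''$. Applying (2.4), (2.3) and (2.1) in turn gives
$$\begin{aligned}
2\mu\lambda\big(f(w)-f(z)\big)&\le d^2(z,y'')-d^2(w,y'')-d^2(w,z)\\
&\le t^2Z^2+d^2(\bar z,y'')-d^2(\bar z,w)\\
&\le t^2Z^2+\mu d^2(\bar z,y')-\mu d^2(\bar z,w)-\mu(1-\mu)d^2(w,y').
\end{aligned}$$
Division by $\mu$ proves (2.6).

Since $\sigma(1-t)=\tau-t$ and $(1-\sigma)(1-t)=1-\tau$, two further applications of (2.1) give
$$d^2(\bar z,y')\le(\tau-t)(1-t)Z^2+(1-\sigma)d^2(\bar z,y)-(1-\mu)\tau(1-\tau)V^2,$$
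$$-d^2(\bar z,w)\le t(1-t)Z^2-tW^2-\frac{d^2(\bar z,\bar w)}{1-t}.$$
Also $d(w,y')\ge|W-(1-\tau)V|$, and hence
$$d^2(w,y')+\tau(1-\tau)V^2\ge\tau W^2+(1-\tau)(W-V)^2\ge\tau W^2 .$$
Insert these three estimates in (2.6). The coefficients of $Z^2$ add up to $\tau$, and those of $W^2$ add up to $-t-(1-\mu)\tau=-\tau$. □

We now specify how cost is measured.

**Definition 2.7** Let $X,x,u,\alpha,\beta,r$ be given, and let $f$ be unknown. A *method* makes calls $i=1,2,\dots$. In each call it chooses a step size $\lambda>0$ and a point $y\in X$, and receives $J_\lambda y$. After $N\ge0$ calls it names an approximation $\hat x_N\in X$. All choices may be arbitrary functions of the given data and the answers received so far.

We call $f$ *admissible* if it has a minimizer $p$ with $d(x,p)\le1$ and $d(u,p)\le1$. The worst-case error is
$$E_N(\alpha,\beta)=\sup_{X,x,u}\ \inf_{\text{methods}}\ \sup_{f\text{ admissible}}d(\hat x_N,x^+),$$
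where $X$ ranges over Hadamard spaces and $d(x,u)\le2$. Rescaling $f$ shows that $E_N$ does not depend on $r$.

**Remark 2.8** For $\beta\in\{0,1\}$, one call gives $x^+$ in every Hadamard space. Indeed, $w^*=J_rx$ if $\beta=1$, and $w^*=J_{r/\alpha}u$ by (2.5) if $\beta=0$.

## 3 The main results

For $\alpha,\beta\in(0,1)$ and $N\ge1$, set
$$m=\min\{a,b,q\},\qquad\theta_N=\max\Big\{s,\frac1{N+1}\Big\}^{1/2},\qquad\Theta_N=(1-\alpha)\,m\,\theta_N\,q^{N-1}.$$

**Theorem 3.1** *Let $\alpha,\beta\in(0,1)$ and $r>0$.*

(1) *For every Hadamard space $X$ and all $x,u\in X$, there is a method, using only resolvents and geodesic combinations, such that*
$$d(\hat x_N,x^+)\le80R\,\Theta_N\qquad(N\ge1)$$
*whenever $f$ has a minimizer within distance $R$ of both $x$ and $u$.*

(2) *For every $\theta\in[\sqrt s,1)$ there are a locally compact Hadamard space $X$ and points $x,u\in X$ with the following property. For every method there is an admissible $f$, the indicator function of a flat triangle, such that*
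$$d(\hat x_N,x^+)\ge\frac{(1-\alpha)m\theta}{6q}\,(1-\theta^2)^N\qquad\text{for all }N\ge1.\tag{3.1}$$

*Consequently,*
$$\frac1{17}\,\Theta_N\le E_N(\alpha,\beta)\le80\,\Theta_N\qquad(N\ge1).\tag{3.2}$$

*Proof* Steps 1 and 2 establish (1), Steps 3–6 establish (2), and Step 7 deduces (3.2).

*Step 1. A family of one-call mappings.*

Let $p$ be a minimizer as in (1), and let $B$ be the closed ball with centre $p$ and radius $R$. This ball is convex and invariant under all resolvents. It therefore contains $w^*$, $x^+$ and all the iterates below.

Put $\rho=\max\{\alpha,\beta\}$ and $\varepsilon=\min\{\alpha,\beta\}/\rho$, so that $\rho\le s\le2\rho$. Let
$$(v,v',t)=\begin{cases}(u,x,\alpha)&\text{if }\alpha\ge\beta,\\(x,u,0)&\text{if }\alpha<\beta,\end{cases}\qquad\bar z=H_v^tz .$$
For $\sigma\in[0,1]$ with $\tau=t+(1-t)\sigma>0$, a *sweep* sends $y\in B$ to $y^\sharp$, where
$$w=J_{r\tau/\rho}H_v^\sigma y,\qquad y^\sharp=H_{v'}^{\varepsilon\tau}\bar w.\tag{3.3}$$
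Define
$$\Psi(z)=\frac{2r}\rho f(z)+d^2(z,v)+\varepsilon\,d^2(\bar z,v').$$
By (2.1) and $d(\bar w,v')\le2R$,
$$\varepsilon\tau\big(d^2(\bar w,v')-d^2(\bar z,v')\big)\le d^2(\bar z,\bar w)-d^2(\bar z,y^\sharp)+4\varepsilon^2\tau^2R^2 .$$
Adding Lemma 2.6 and discarding a nonpositive term, we obtain
$$\tau\big(\Psi(w)-\Psi(z)\big)\le(1-\sigma)d^2(\bar z,y)-d^2(\bar z,y^\sharp)+4\varepsilon^2\tau^2R^2\tag{3.4}$$
whenever $f(z)<\infty$.

There is a sweep with $\tau=\rho$, $w=w^*$ and $y^\sharp=y$. If $\alpha\ge\beta$, take $\sigma=0$ and $y=Gw^*$. If $\alpha<\beta$, take $\sigma=\beta$ and $y=x^+$. For this sweep, (3.4) gives
$$\Psi(w^*)\le\inf\Psi+4\varepsilon^2\rho R^2.$$
Taking $z=w^*$ in (3.4), we conclude that every sweep satisfies
$$d^2(\bar w^*,y^\sharp)\le(1-\sigma)d^2(\bar w^*,y)+4\varepsilon^2R^2\tau(\tau+\rho).\tag{3.5}$$

*Step 2. The method and its error.*

Suppose first that $s\le1/4$, and let $I=\lfloor1/s\rfloor$. Start from $y_0=x$. For $1\le i\le I$, apply the sweep with $\sigma_i=2/(i+1)$ to $y_{i-1}$. Denote the resulting $\tau,w,y^\sharp$ by $\tau_i,w_i,y_i$, and put $\hat x_i=H_u^\alpha w_i$. For $i>I$, put $\hat x_i=T\hat x_{i-1}$. Each index costs one call.

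For $i\le I$ we have $\rho\le1/i$ and $\tau_i\le1/i+2/(i+1)$. Hence
$$i(i+1)\tau_i(\tau_i+\rho)\le\frac{(3i+1)(4i+2)}{i(i+1)}\le12 .$$
With $D_i=d^2(\bar w^*,y_i)$, inequality (3.5) gives
$$i(i+1)D_i\le(i-1)iD_{i-1}+48\varepsilon^2R^2,$$
so $D_i\le48\varepsilon^2R^2/(i+1)$. Also $\tau_i\le\min\{1,4/(i+1)\}\le2/\sqrt{i+1}$. For either choice of $(v,v',t)$, it follows that
$$d(\hat x_i,x^+)\le d(\bar w_i,\bar w^*)\le\sqrt{D_i}+2R\varepsilon\tau_i\le\frac{11\varepsilon R}{\sqrt{i+1}} .$$

Given $N$, take $i=\min\{N,I\}$. Then $(i+1)^{-1/2}\le\theta_N$ and $q^{i-1}\ge(1-s)^{1/s-1}\ge1/e$. Since $T$ is a $q$-contraction,
$$d(\hat x_N,x^+)\le11e\,\varepsilon R\,\theta_Nq^{N-1}.$$
As $q\ge3/4$, we have $m=\min\{a,b\}$ and $(1-\alpha)m\ge q\varepsilon\rho/s\ge3\varepsilon/8$. The bound in (1) follows because $88e/3<80$.

Now suppose that $s>1/4$. By Lemma 2.5 and the contraction property of $J_rG$, the points $J_{r/s}x$, $J_{r/s}u$ and $J_rGx$ lie within $2Ra$, $2Rb$ and $2Rq$ of $w^*$, respectively. Let $w_1$ be the one with the smallest of these bounds. Put $\hat x_1=H_u^\alpha w_1$ and $\hat x_i=T\hat x_{i-1}$ for $i>1$. Since $\theta_N>1/2$,
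$$d(\hat x_N,x^+)\le2R(1-\alpha)mq^{N-1}\le4R\,\Theta_N.$$
This proves (1).

*Step 3. A three-dimensional instance.*

Fix $\theta\in[\sqrt s,1)$ and put
$$\tilde q=1-\theta^2\le q,\qquad L=q/m\ge1,\qquad\eta=\theta/L\le\theta .$$
Consider the convex polyhedra
$$Y_\pm=\{z\in\mathbb R^3:\ z_2\ge0,\ z_3\ge0,\ z_2+\eta z_3\pm Lz_1\ge\tilde q\}.$$
Gluing them along their intersection makes $Y=Y_+\cup Y_-$ a Hadamard space with compact closed balls. Its metric $d_Y$ is Euclidean on each of $Y_+$ and $Y_-$, and is nowhere smaller than the Euclidean metric. Let
$$x=(-a,0,0),\qquad u=(b,0,0),\qquad o=(0,1,0),$$
$$C=\{z:\ z_2=1,\ |z_1|\le\theta z_3,\ 0\le z_3\le\eta\}.$$
Since $La,Lb\ge q$, we have $x\in Y_-$ and $u\in Y_+$. On the triangle $C$ we have $L|z_1|\le\theta^2$, so $C\subset Y_+\cap Y_-$. The metric projection $P_C:Y\to C$ is therefore the Euclidean one. Every resolvent of the indicator function of $C$ equals $P_C$.

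Both $o$ and $u$ lie in $Y_+$, so
$$z^+:=H_u^\alpha o=(\alpha b,\,1-\alpha,\,0).$$
The Euclidean combination $\beta x+(1-\beta)z^+$ equals $(0,q,0)$, which lies in $Y_+\cap Y_-$. Hence the straight segment from $x$ to $z^+$ is a geodesic of $Y$, and $Go=(0,q,0)$. Thus $P_CGo=o$, and the solution of (1.3) for this instance is $z^+$.

*Step 4. A chain of convex sets that approaches $z^+$ slowly.*

For $j\ge0$, define
$$c_j=\frac\eta{3\tilde q^{-j}-2},\qquad K_j=\{z\in Y:\ z_3\ge c_jz_2\}.$$
The numbers $c_j$ decrease from $c_0=\eta$ to $0$. So the sets $K_j$ increase, their union is dense in $Y$, and $x,u\in K_0$.

Each $K_j$ is closed and convex in $Y$. Indeed, the Euclidean projection $\pi$ onto the half-space $\{z_3\ge c_jz_2\}$ adds a nonnegative multiple of $(0,-c_j,1)$ to a point. It keeps $z_1$ fixed and preserves the quadrant $z_2,z_3\ge0$. Since $c_j\le\eta$, it does not decrease $z_2+\eta z_3$. Thus $\pi$ maps each of $Y_+$ and $Y_-$ nonexpansively into itself. By the distance formula of Lemma 2.3, it is nonexpansive on $Y$, and its fixed point set is $K_j$.

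We claim that
$$P_C(K_j)\subset K_{j+1}.\tag{3.6}$$
Let $z\in K_j$, and let $\delta$ be the third coordinate of $P_Cz$. We must show that $\delta\ge c_{j+1}$, which is clear if $\delta=\eta$.

If $\delta<\eta$, the constraint $z_3\le\eta$ in $C$ is inactive. Then $\delta$ is found by projecting $(z_1,z_3)$ onto the planar cone $\{|z_1|\le\theta z_3\}$:
$$\delta=\begin{cases}z_3&\text{if }|z_1|\le\theta z_3,\\[2pt] \dfrac{z_3+\theta|z_1|}{1+\theta^2}&\text{otherwise.}\end{cases}$$
In both cases $z_3\le\delta$ and $\theta|z_1|\le(1+\theta^2)\delta-z_3$. Using $z_2\le z_3/c_j$ and $c_j\le\eta\le\theta$, we get
$$\begin{aligned}
\tilde q&\le z_2+\eta z_3+L|z_1|\\
&\le\Big(\frac1{c_j}+\eta-\frac1\eta\Big)z_3+\frac{1+\theta^2}\eta\,\delta\\
&\le\Big(\frac1{c_j}+\frac{2\theta^2}\eta\Big)\delta=\frac{\tilde q}{c_{j+1}}\,\delta .
\end{aligned}$$
This proves (3.6).

Finally, comparison with the Euclidean distance to the half-space gives
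$$d_Y(z^+,K_N)\ge\frac{(1-\alpha)c_N}{\sqrt{1+c_N^2}}\ge\frac{(1-\alpha)\eta\,\tilde q^N}{3\sqrt2}.\tag{3.7}$$

*Step 5. Branching along the chain.*

Let $\Omega=\prod_{i\ge1}\{1,\dots,2^{i+2}\}$. For two words $\omega,\omega'\in\Omega$, let $j(\omega,\omega')$ be the length of their longest common prefix, and put $K_\infty=Y$. For each $\omega$ take a copy $\{z^\omega:z\in Y\}$ of $Y$, called a *sheet*. Define
$$d(z^{\omega'},w^\omega)=\min_{\zeta\in K_j}\big(d_Y(z,\zeta)+d_Y(\zeta,w)\big),\qquad j=j(\omega,\omega').\tag{3.8}$$
Let $X$ be the union of the sheets, with $z^\omega$ and $z^{\omega'}$ identified when $z\in K_{j(\omega,\omega')}$.

Every finite union of sheets is a Hadamard space, by induction on the number of sheets. Indeed, suppose that two or more words have a longest common prefix of length $j$, and group them by their next letter. Each group gives a Hadamard space whose sheets share $K_j$. Gluing these spaces along $K_j$ produces exactly the distances (3.8).

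Any finitely many points of $X$ lie in such a union, so $X$ is a CAT(0) space. Furthermore,
$$d(z^{\omega'},w^\omega)\le d_Y(z,w)+2d_Y\big(w,K_{j(\omega,\omega')}\big).$$
Since $\bigcup_{j<\infty} K_j$ is dense, the natural mapping $Y\times\Omega\to X$ is continuous for the product topology. A closed ball of $X$ about $x$ is the image of the product of a closed ball of $Y$ with $\Omega$, and so is compact. Hence $X$ is a locally compact Hadamard space.

Let $f_\omega$ be the indicator function of $C^\omega$. The points $x$ and $u$ belong to all sheets. By Step 3, the solution of (1.3) for $f_\omega$ is $(z^+)^\omega$.

Consider a call at $z^{\omega'}$ with $j=j(\omega,\omega')<\infty$. Whatever the step size, the answer is $w^\omega$, where $w\in C$ is the unique minimizer of (3.8). This $w$ depends only on $z$ and $j$. If $\zeta\in K_j$ attains the minimum in (3.8) for this $w$, then $w=P_C\zeta$. So $w\in K_{j+1}$ by (3.6). We have shown:

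(∗) *The answer, as a point of $X$, is determined by $z$, $j$ and the first $j+1$ letters of $\omega$.*

*Step 6. Each call reveals at most one more letter.*

Label each point of $X$, once and for all, by the word of a sheet that contains it. Fix a method, and choose the letters of $\omega$ independently and uniformly. Run the method on $f_\omega$. Let $A_i$ be the following event: for every $1\le l\le i$, neither the label of $\hat x_{l-1}$ nor the label of the point of the $l$th call begins with $\omega_1,\dots,\omega_l$. Thus $A_0=\Omega$.

We show by induction that $A_i$ is determined by $\omega_1,\dots,\omega_i$, and that on $A_i$ these letters determine the first $i$ answers. Assume this for $i-1$. On $A_{i-1}$, the point $\hat x_{i-1}$ and the $i$th call are determined by $\omega_1,\dots,\omega_{i-1}$. Hence $A_i$ is determined by the first $i$ letters, and at most two values of $\omega_i$ make it fail. On $A_i$, the label of the $i$th call shares with $\omega$ a prefix of length $j\le i-1$, and $j$ is determined by $\omega_1,\dots,\omega_i$. By (∗), so is the answer. This completes the induction.

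It follows that
$$\mathbb P\Big(\bigcap_iA_i\Big)\ge1-\sum_{i\ge1}\frac2{2^{i+2}}=\frac12 .$$
Take $\omega$ in this intersection. For every $N$, the label of $\hat x_N$ shares at most $N$ initial letters with $\omega$. Therefore (3.8) gives
$$d\big(\hat x_N,(z^+)^\omega\big)\ge d_Y(z^+,K_N).$$
The minimizer $o^\omega$ lies within distance $\sqrt2$ of $x$ and $u$. Dividing the metric by $\sqrt2$ changes neither geodesic combinations nor projections, and makes $f_\omega$ admissible. Since $\eta=m\theta/q$, estimate (3.7) now gives (3.1).

*Step 7. Proof of (3.2).*

The upper bound is (1) with $R=1$. For the lower bound, apply (2) with $\theta=\theta_N$. Then
$$(1-\theta_N^2)^N=\min\Big\{q,\frac N{N+1}\Big\}^N\ge\frac{q^N}e,$$
and so $E_N\ge\Theta_N/(6e)\ge\Theta_N/17$. □

**Remark** (a) Taking $\theta=\sqrt s$ in (2) gives one space in which every method has
$$\liminf_{N\to\infty}d(\hat x_N,x^+)^{1/N}\ge(1-\alpha)(1-\beta)$$
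for some $f$. So the contraction constant found in Step 1 of the proof of [6, Theorem 3.1] is the best linear rate that any method can guarantee.

(b) If $\alpha\le1/2$, then
$$\frac mq=\min\Big\{1,\frac\alpha{(1-\alpha)s},\frac\beta{qs}\Big\}$$
lies between $\min\{\alpha,\beta\}/s$ and $4\min\{\alpha,\beta\}/s$. Since $(\alpha+\beta)/2\le s\le\alpha+\beta$, estimate (3.2) takes the form stated in the abstract. For the midpoint rule $\beta=1/2$, the order is $\alpha\,((1-\alpha)/2)^N$.

(c) In Step 6, every deterministic method fails with probability at least $1/2$ under the same distribution of $\omega$. By averaging, for every randomized method there is an $f_\omega$ for which (3.1) holds with probability at least $1/2$. Reporting the values $f(J_\lambda y)$ does not help either, since they are all zero.

We next identify the spaces in which the step is explicit.

**Theorem 3.2** *Fix $\alpha,\beta\in(0,1)$ and $r>0$. For a Hadamard space $X$, the following are equivalent.*

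(i) *$X$ is isometric to a closed convex subset of a real Hilbert space.*

(ii) *For all $x,u\in X$ and all $f$,*
$$x^+=\alpha u\oplus(1-\alpha)J_{r/s}(au\oplus bx).$$

(iii) *For all $x,u\in X$ there are $\lambda>0$, $v\in X$ and a mapping $\Gamma:X\to X$ such that $x^+=\Gamma(J_\lambda v)$ for every $f$ that has a minimizer.*

*Proof* Under (i) we have $G=H_v^s$ with $v=au+bx$, so (ii) follows from (2.5). Clearly (ii) implies (iii). Assume (iii), fix $x\ne u$, and take the corresponding $\lambda,v,\Gamma$.

*Step 1. We show that*
$$d(w,Gw)\le\frac r\lambda\,d(w,v),\qquad w\in X.\tag{3.9}$$

Indicator functions of single points show that $\Gamma=H_u^\alpha$. Fix $w$, and take $f=\kappa d(\cdot,w)$ with $\kappa>d(v,w)/\lambda$. The resolvent $J_\mu$ of this function moves a point towards $w$ by the distance $\mu\kappa$, stopping at $w$. Hence $J_\lambda v=w$, and so $H_u^\alpha w^*=x^+=H_u^\alpha w$. This implies
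$$d(u,w^*)=d(u,w),\qquad w^*=J_rGw.$$
Thus $w^*$ is the point of $[w,Gw]$ at distance $\max\{0,d(w,Gw)-r\kappa\}$ from $w$. If (3.9) failed, then as $\kappa$ varies these points would cover a nondegenerate segment. On that segment $d(u,\cdot)$ would be constant, contrary to (2.1).

*Step 2. We identify $v$ and $\lambda$.*

By (3.9), $v$ is the fixed point of the contraction $G$. A computation on $[x,u]$ gives $v=au\oplus bx$ and shows that $G=H_v^s$ on this segment.

Take $f=\kappa d(\cdot,x)$. Its resolvents preserve $[x,u]$, so $w^*=J_{r/s}v$ by (2.5). Since $H_u^\alpha$ is injective on $[x,u]$, we get $J_\lambda v=J_{r/s}v$. As $v\neq x$, taking $\kappa>0$ small gives $\lambda=r/s$.

*Step 3. Equality always holds in (2.1).*

Put $v'=H_u^\alpha v$. For every $w$, Steps 1 and 2 give
$$d(w,v)\le d(w,Gw)+d(Gw,Gv)\le s\,d(w,v)+(1-\beta)d(H_u^\alpha w,v').$$
Hence $d(H_u^\alpha w,v')\ge(1-\alpha)d(w,v)$. Bounding the square of the left side by (2.1) and rearranging, we obtain
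$$d^2(w,v')\ge\alpha d^2(w,u)+(1-\alpha)d^2(w,v)-\alpha(1-\alpha)d^2(u,v).\tag{3.10}$$

Let $\gamma:[0,\ell]\to X$ be the unit speed geodesic from $u$ to $x$, so that $v=\gamma(b\ell)$. The function $\psi(t)=d^2(w,\gamma(t))-t^2$ is convex by (2.1). By (3.10) it meets its chord over $[0,b\ell]$ at an interior point, so it is affine there.

The same argument applies with $\gamma(t)$ in place of $u$. Thus $\psi$ is affine on $[t,t+b(\ell-t)]$ for every $t\in[0,\ell)$. The interiors of these intervals cover $(0,\ell)$, so $\psi$ is affine on $[0,\ell]$. Since $x,u,w$ were arbitrary, (2.1) is an identity.

*Step 4. The embedding.*

This last implication is standard, and we include its proof. Fix $o\in X$ and put
$$g(y,z)=\tfrac12\big(d^2(o,y)+d^2(o,z)-d^2(y,z)\big).$$
By Step 3, $g$ is affine along geodesics in each variable. Consider finitely many points $y_i$ and real numbers $t_i$. Since $g(o,\cdot)=0$, we may adjoin $o$ and assume that $\sum t_i=0$. Taking repeated geodesic combinations of the points with positive coefficients, and of those with negative coefficients, gives
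$$\sum_it_ig(y_i,\cdot)=c\,\big(g(y,\cdot)-g(y',\cdot)\big)$$
for some $c\ge0$ and $y,y'\in X$. Therefore $\sum_{i,j}t_it_jg(y_i,y_j)=c^2d^2(y,y')\ge0$.

So $g$ is a positive semidefinite kernel, and $y\mapsto g(y,\cdot)$ embeds $X$ isometrically in the associated Hilbert space. The image is complete and geodesic, hence closed and convex. □

## 4 Applications

We return to the full algorithm (1.1), and write $s_n,a_n,b_n$ for the quantities attached to $(\alpha_n,\beta_n)$.

In a Hilbert space, Theorem 3.2 and Remark 2.8 turn (1.1) into the explicit recursion
$$x_{n+1}=\alpha_n\phi(x_n)+(1-\alpha_n)J_{r/s_n}\big(a_n\phi(x_n)+b_nx_n\big).$$
This direction of Theorem 3.2 uses only the resolvent identity, which also holds for maximal monotone operators. Thus the algorithms of [6, Theorems 3.3, 4.1 and 4.2] can all be run exactly with one resolvent per step.

In a general Hadamard space the steps must be approximated. A fixed number of Banach iterations started at $x$ does not give accuracy that is uniform in the parameters. Already for $X=\mathbb R$ and $f=0$, the error after $N$ iterations is $q^N(\alpha/s)|u-x|$, which tends to $|u-x|/2$ as $\alpha=\beta\to0$. The method of Theorem 3.1 does give uniform accuracy, and its errors do not accumulate.

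**Theorem 4.1** *Let $X$ be a Hadamard space, let $p$ be a minimizer of $f$, and let $\phi:X\to X$ be a contraction with constant $k\in[0,1)$. Let $\{x_n\}$ be given by (1.1), with arbitrary $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$, and put*
$$R=\max\Big\{d(x_0,p),\frac{d(\phi(p),p)}{1-k}\Big\}.$$
*Let $\tilde x_0=x_0$. Obtain $\tilde x_{n+1}$ from $N_n\ge1$ calls of the method of Theorem 3.1(1), with $x=\tilde x_n$ and $u=\phi(\tilde x_n)$, using Remark 2.8 instead if $\beta_n\in\{0,1\}$.*

(1) *If $N_n\ge N$ for all $n$, then*
$$\sup_nd(\tilde x_n,x_n)\le\frac{80R}{(1-k)\sqrt{N+1}}.$$

(2) *If $\sum\alpha_n=\infty$ and $N_n\to\infty$, however slowly, then $d(\tilde x_n,x_n)\to0$. If (1.2) also holds, then $\{\tilde x_n\}$ converges strongly to the same minimizer as $\{x_n\}$.*

*Proof* The closed ball with centre $p$ and radius $R$ is invariant under $\phi$, the resolvents and geodesic combinations. It therefore contains every $\tilde x_n$ and $\phi(\tilde x_n)$.

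We have $(1-\alpha)m\le(1-\alpha)a=q\alpha/s$ and $sq^{2N}\le s(1-s)^N\le1/(N+1)$. Hence
$$\Theta_N\le\frac\alpha s\,q^N\theta_N\le\frac{\alpha}{s\sqrt{N+1}} .$$
Put $\gamma_n=\alpha_n/s_n\in[\alpha_n,1]$ and $\delta_n=d(\tilde x_n,x_n)$. Lemma 2.5 and Theorem 3.1(1) give
$$\delta_{n+1}\le\big(1-(1-k)\gamma_n\big)\delta_n+\frac{80R\,\gamma_n}{\sqrt{N_n+1}} .$$
Since $\delta_0=0$, assertion (1) follows by induction. Assertion (2) follows from Lemma 2.4 and [6, Theorem 3.1]. □

**Remark** The order $N^{-1/2}$ in Theorem 4.1(1) cannot be improved, uniformly in the space and the parameters, by any method that makes $N$ calls per step. Indeed, take $\phi$ constant and apply (3.2) to the first step. As $\alpha_0=\beta_0\to0$, the quantity $\Theta_N$ tends to $1/(2\sqrt{N+1})$.

## References

1. Martinet, B.: Régularisation d'inéquations variationnelles par approximations successives. Rev. Fr. Inform. Rech. Opér. **4**, 154–158 (1970)
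2. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
3. Bačák, M.: The proximal point algorithm in metric spaces. Isr. J. Math. **194**, 689–701 (2013)
4. Xu, H.K., Alghamdi, M.A., Shahzad, N.: The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 41 (2015)
5. Ke, Y., Ma, C.: The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, 190 (2015)
6. Chang, S.-S., Wang, L., Wen, C.-F., Zhang, J.Q.: The modified proximal point algorithm in Hadamard spaces. J. Inequal. Appl. **2018** (2018)
7. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
8. Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. In: Advances in Neural Information Processing Systems 34 (2021)
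9. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. In: Conference on Learning Theory (2023). arXiv:2306.02959
10. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
11. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184 (2026)
12. Bačák, M.: Computing medians and means in Hadamard spaces. SIAM J. Optim. **24**, 1542–1566 (2014)
13. Banert, S.: Backward–backward splitting in Hadamard spaces. J. Math. Anal. Appl. **414**, 656–665 (2014)
14. Kristály, A., Li, C., López-Acedo, G., Nicolae, A.: What do 'convexities' imply on Hadamard manifolds? J. Optim. Theory Appl. **170**, 1068–1074 (2016)
15. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
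16. Berg, I.D., Nikolaev, I.G.: Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedic. **133**, 195–218 (2008)
17. Bridson, M.R., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
18. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
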